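# Forced Navier–Stokes Equations with Open Boundaries: Energy Blow-up at a Single Flat Do-Nothing Outlet in 2D and Sharpness of the Directional Do-Nothing Coefficient in 3D

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time-dependent Navier–Stokes equations with no-slip on one part of the boundary and the condition $\nu\partial_nv-pn+\beta[v\cdot n]^-v=0$ on the rest. The value $\beta=0$ gives the classical do-nothing condition. The value $\beta=1/2$ gives the directional one, under which the kinetic energy stays bounded for every force in $L^1(0,T;L^2)$. We prove that the directional term can be neither removed nor, in general, weakened. For $\beta=0$, in every bounded planar Lipschitz domain whose open boundary contains a line segment, there is a force in $L^q(0,T;L^2)$, for some $q>1$, for which no weak solution on $(0,T)$ starts from rest. The energy blows up at one point of one outlet. We also construct a three-dimensional Lipschitz domain in which, for every $\beta<1/2$, a force of arbitrarily small $L^1(0,T;L^2)$ norm drives a smooth solution from rest to infinite energy. The forces are not claimed to be bounded near the final time.

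**Keywords** Navier–Stokes equations · Mixed boundary conditions · Directional do-nothing condition · Backflow · Finite-time blow-up

**Mathematics Subject Classification** 35Q30 · 35B44 · 76D03 · 76D05

## 1 Introduction

Flows in channels, arteries and exterior regions are computed on truncated domains, and a condition must be imposed on the artificial outlet. The usual choice is the classical do-nothing (CDN) condition [11]. It gives no control of the kinetic energy carried by fluid that re-enters the domain. Solutions are therefore known to exist only for small data or short times, even in two dimensions [2, 11, 15].

This gap has shaped the subject. Bruneau and Fabrie [5] and Braack and Mucha [4] add a boundary term that acts on backflow, which gives the directional do-nothing (DDN) condition; see [9] for a recent variant. Kračmar and Neustupa [13] constrain the backflow and obtain a variational inequality. In optimal control, Vexler and Wagner [15] strengthen the cost functional to guard against unbounded energy, while Nogueira, Silvestre and Tiago [14] replace the CDN condition in the steady state equations by a regularized DDN condition. The estimates of [14] rely on a boundary term at least as strong as $\frac12[v\cdot n]^-$. In hemodynamics, on the other hand, weaker terms have been proposed because they disturb the flow less [8]; see also the comparison in [3].

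Two questions lie behind these choices. Is a backflow term needed at an ordinary outlet, or is only a better estimate missing? If such a term is used, can its coefficient be smaller than $1/2$? We answer both for forces in $L^1(0,T;L^2)$, the natural class for the energy inequality (see, e.g., [1]). In the plane, global weak solvability fails for the CDN condition at every flat outlet, whatever the rest of the domain is. In space, the energy bound holds for all Lipschitz domains if and only if the coefficient is at least $1/2$. We know of no published result of either kind. Gazzola [10] constructs forced planar flows whose enstrophy blows up, but without an open boundary the energy cannot blow up for forces in this class.

We define the force as the residual of an approximate solution, as is done for the Euler equations in [6]. The Lagrangian treatment of the inviscid boundary layer equations goes back to [7, 12]. The displacement flow of a thin layer and Rayleigh's equation are also classical tools.

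## 2 Formulation of the Problem, Structure of the Paper and Main Results

Let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^2$ or $\mathbb R^3$. Its boundary is split into parts $\Gamma_D$ and $\Gamma_N$ of positive measure, and $n$ is the outer normal. With $[y]^\pm=\max\{0,\pm y\}$, we consider

$$
\begin{cases}
\partial_tv-\nu\Delta v+v\cdot\nabla v+\nabla p=f,\quad \nabla\cdot v=0&\text{in }\Omega\times(0,T),\\
v=0&\text{on }\Gamma_D\times(0,T),\\
\nu\partial_nv-pn+\beta[v\cdot n]^-v=0&\text{on }\Gamma_N\times(0,T),\\
v(0)=0 .
\end{cases}\tag{2.1}
$$

Since the Dirichlet data vanish, so does the Stokes reference flow of [14]. Regular solutions satisfy

$$
\frac12\frac d{dt}\|v\|_2^2+\nu\|\nabla v\|_2^2+\int_{\Gamma_N}\Big(\tfrac12[v\cdot n]^++(\beta-\tfrac12)[v\cdot n]^-\Big)|v|^2=(f,v).
$$

Hence

$$
\sup_{t<T}\|v(t)\|_2\le\|f\|_{L^1(0,T;L^2)}\qquad\text{if }\beta\ge\tfrac12. \tag{2.2}
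$$

The same bound holds for the regularized condition of [14].

**Structure of the paper and main results.** The first main result is Theorem 8.1. For $\beta=0$, in any planar $\Omega$ such that $\Gamma_N$ contains a segment, it provides a force with $\|f(t)\|_2\le C(T-t)^{-1+\varepsilon}$ for which (2.1) has no weak solution.

The singular flow is a jet that enters through the outlet. At time $T-s$ its length, width and speed are approximately $s^{2/5}$, $s^{1/2}$ and $s^{-3/5}$. It never reaches another part of the boundary. After the preliminaries of Sect. 3, we construct it as a flow of free particles in Sect. 4. Viscosity and the reaction of the surrounding fluid are included in Sects. 5 and 6. The boundary conditions are corrected in Sects. 7 and 8.

The second main result is Theorem 9.2. It gives one three-dimensional Lipschitz domain in which the energy of a smooth solution blows up for each $\beta<1/2$, under an arbitrarily small force in $L^1(0,T;L^2)$. Its proof, in Sect. 9, is independent of the planar construction. Section 10 lists what remains open.

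## 3 Notations and Auxiliary Results

In Sects. 3–8 the dimension is two and $\beta=0$. Rescaling time and velocity, we take $\nu=1$. We write $\mathcal N(v)=\partial_tv+v\cdot\nabla v-\Delta v$ and $\langle z\rangle=(1+|z|^2)^{1/2}$. We fix an even function $\theta\in C_c^\infty(-2,2)$ with $0\le\theta\le1$ and $\theta=1$ on $[-1,1]$.

Let $V=\{\varphi\in H^1(\Omega)^2:\nabla\cdot\varphi=0,\ \varphi|_{\Gamma_D}=0\}$. A *weak solution* on $(0,T)$ is a field $v\in L^\infty(0,T;L^2)\cap L^2(0,T;V)$ such that

$$
(v(t),\varphi)+\int_0^t\big[(\nabla v,\nabla\varphi)+(v\cdot\nabla v,\varphi)\big]=\int_0^t(f,\varphi)\qquad\text{for all }\varphi\in V\text{ and a.e. }t .
$$

**Lemma 3.1** *There is at most one weak solution.*

*Proof* This is the classical argument. By Ladyzhenskaya's inequality, weak solutions $v,v'$ belong to $L^4_{t,x}$. Their difference $z$ therefore satisfies $\partial_tz\in L^2(0,T;V')+L^{4/3}_{t,x}$, and mollification in time justifies testing with $z$. We obtain

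$$
\tfrac12\tfrac d{dt}\|z\|_2^2+\|\nabla z\|_2^2\le\|z\|_4^2\|\nabla v\|_2+\|v'\|_4\|z\|_4\|\nabla z\|_2\le\|\nabla z\|_2^2+C\big(\|\nabla v\|_2^2+\|v'\|_4^4\big)\|z\|_2^2 .
$$

Gronwall's lemma gives $z=0$. □

**Lemma 3.2** *Let $\mu<1$, $\mu\ne-1$, and suppose $|F^{(j)}(x)|\le C\langle x\rangle^{\mu-j}$ on $\mathbb R$ for $j\le i+2$. Then, on the closed half-plane, the Poisson integral of $F$ satisfies*
$$|\nabla^i\mathcal PF(z)|\le C\langle z\rangle^{\max\{\mu,-1\}-i}.$$

*Proof* Split $F$ smoothly into pieces $F_j$ supported where $\langle x\rangle\asymp2^j$. Rescaling gives $|\nabla^i\mathcal PF_j|\le C2^{j(\mu+1)}(2^j+|z|)^{-1-i}$. If $i=0$ and $2^j\gg\langle z\rangle$, the Poisson kernel supplies an additional factor $2^{-j}|z|$. Now sum over $j$. □

**Coordinates and exponents.** Near a point of the flat part of $\Gamma_N$, choose coordinates in which $\Omega$ is $\{x>0\}$. Write $v=(u,w)=\nabla^\perp\psi=(\psi_y,-\psi_x)$. The CDN condition becomes

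$$
p=u_x,\qquad w_x=0\qquad\text{on }x=0. \tag{3.1}
$$

Set $s=T-t$, so that $\partial_t=-\partial_s$, and $\{f,g\}=f_xg_y-f_yg_x$.

Choose $a,b$ with $1,a,b$ rationally independent, $|a-\frac25|<10^{-3}$ and $0<1-2b<10^{-4}$. Put

$$
\gamma=1-2b,\quad\alpha=b-a\approx0.1,\quad m=\frac{1-a}b\approx1.2,\quad\omega=2a+b-1\approx0.3,\quad\varepsilon=10^{-4}.
$$

Let $\mathbb G=\mathbb Z+\mathbb Za+\mathbb Zb$, and fix $k\in(1.15,1.19)$ with $kb\notin\mathbb G$. Then $1<k<m$ and

$$
(k-1)\alpha/40-\gamma>\varepsilon. \tag{3.2}
$$

**Symbols.** A function on $\{s>0,\ x\ge0,\ y\in\mathbb R\}$ is *homogeneous of degree* $\mu$ if $g(\lambda s,\lambda^ax,\lambda^by)=\lambda^\mu g(s,x,y)$. Define $\rho(s,x)$ by $s/\rho+x^2/\rho^{2a}=1$. Thus $\rho\asymp s+x^{1/a}$ and $\rho(s,0)=s$. Let $\eta=y/\rho^b$. We denote by $\mathcal S^\mu_\kappa$ the homogeneous functions of degree $\mu$ such that

$$
|\partial_x^i\partial_y^jg|\le C\rho^{\mu-ia-jb}\langle\eta\rangle^{-\kappa-j}.
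$$

This class is stable under $s\partial_s=\mu-ax\partial_x-by\partial_y$. A function of $(s,x)$ is *flat* if its $x$-derivatives of positive order vanish at $x=0$.

**Convention on derivatives.** The construction depends on a large integer $N$. Smoothness, flatness and derivative estimates are meant up to an order that tends to infinity with $N$. We perform a finite number of operations, independent of $N$, and each loses a bounded number of derivatives. At the end $N$ is fixed so large that the solution is classical. Constants may depend on $N$, but exponents do not.

## 4 A Self-Similar Jet of Finite Length

We first solve the pressureless equation $\partial_tu+\{u,\psi\}=0$, $u=\psi_y$. Particles are labelled by their position $(X,Y)$ at $s=0$, and have the constant horizontal velocity

$$
u_T(X,Y)=|Y|^{-m}G(\tau),\qquad\tau=X|Y|^{-a/b}.
$$

Here $G>0$ is smooth, $G=1$ on some interval $[0,\tau_0]$, $G=\tau^{1-1/a}$ for $\tau\ge2$, and $\tau G'\le G/2$. In particular $u_T=X^{1-1/a}$ near the axis $Y=0$, and $u_T$ is smooth away from the origin.

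The function $u_T/X$ decreases strictly in $X$. Hence, for $s>0$ and $x\ge0$, the equation

$$
x=X-s\,u_T(X,Y) \tag{4.1}
$$

has a unique root $X=\xi(s,x,Y)>0$. At this root $su_T\le X$, so $\frac12\le1-s\partial_Xu_T\le C$. Thus $\xi$ is smooth up to $s=0$ away from the origin, and $\xi_x\asymp1$. Define

$$
y=\int_0^Y\xi_x(s,x,Y')\,dY'. \tag{4.2}
$$

The map $(X,Y)\mapsto(x,y)$ preserves area and is symmetric about the axis. The velocity of this motion is therefore $(u_0,w_0)=\nabla^\perp\psi_0$, with $\psi_0$ odd in $y$ and $u_0=u_T(X,Y)$. The material derivative

$$
\mathcal D=\partial_t+\{\cdot,\psi_0\}
$$

equals $-\partial_s$ at fixed labels, and $\mathcal Du_0=0$.

For $|\eta|$ larger than a constant we have $\tau\le\tau_0$, and then

$$
X=x+s|Y|^{-m},\qquad|y|=|Y|+D(s,x),\qquad u_0=(|y|-D)^{-m}, \tag{4.3}
$$

with $D$ smooth and homogeneous of degree $b$. Combining (4.3) with compactness of $\{\rho=1,\ |\eta|\le C,\ s\ge0\}$, we find

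$$
u_0\asymp\rho^{a-1}\langle\eta\rangle^{-m},\qquad u_0\in\mathcal S_m^{a-1},\qquad\partial_xu_0\in\mathcal S^{-1}_{m+1},\qquad\partial_su_0\in\mathcal S_{m+1}^{a-2}. \tag{4.4}
$$

For the same reason, the classes $\mathcal S^\mu_\kappa$ may equivalently be defined in the variables $(X,Y)$, with $\rho$ replaced by $\rho_*=s+X^{1/a}\asymp\rho$.

The jet displaces the surrounding fluid. The resulting flow will be regular at the outlet only if the flux of the jet is flat.

**Lemma 4.1** *The function $G$ can be chosen so that $Q_0=\int_0^\infty u_0\,dy$ is flat.*

*Proof* Since $\xi_s=u_T\xi_x$, we have $Q_0=\partial_sM$, where $M=\int_0^\infty(\xi-x)\,dY$. By homogeneity, it suffices to arrange $\partial_x^jM(1,0)=0$ for $1\le j\le N$.

Take an admissible nonincreasing $G_*$ that equals $1$ on $[0,\frac12]$, and let $M_*$ be the corresponding function. Set $G=G_*+\varphi(\tau/\tau_0)$, where $\tau_0<\frac14$ and $\varphi\in C_c^\infty(1,2)$ is small in $C^1$. By uniqueness, the root of (4.1) changes only when $\tau\in(\tau_0,2\tau_0)$, and it then stays in this range. The substitution $Y\mapsto\tau_0^{-b}Y$, $(x,\xi)\mapsto\tau_0^{1-a}(x,\xi)$ gives

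$$
M(1,x)=M_*(1,x)+\tau_0^{1-a-b}E_\varphi(\tau_0^{a-1}x),\qquad E_\varphi(x)=\int_0^\infty(\xi_\varphi-x-Y^{-m})\,dY,
$$

where $\xi_\varphi=x+Y^{-m}\big(1+\varphi(\xi_\varphi Y^{-a/b})\big)$. We must therefore solve

$$
E_\varphi^{(j)}(0)=-\tau_0^{\,b+(j-1)(1-a)}\,\partial_x^jM_*(1,0),\qquad1\le j\le N. \tag{4.5}
$$

The left side is independent of $\tau_0$ and vanishes at $\varphi=0$. Its differential there is

$$
\varphi\mapsto\int_0^\infty Y^{-m-ja/b}\varphi^{(j)}(Y^{-1/b})\,dY=b\int\tau^{(j-1)a-b}\varphi^{(j)}(\tau)\,d\tau .
$$

Since $(j-1)a-b\notin\mathbb Z$, this is a nonzero multiple of $\int\tau^{(j-1)a-b-j}\varphi\,d\tau$. These $N$ functionals have distinct exponents and are linearly independent. The right side of (4.5) tends to zero with $\tau_0$. The inverse function theorem, on a suitable $N$-dimensional space of functions $\varphi$, solves (4.5) for small $\tau_0$. □

From now on $G$ is fixed.

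## 5 The Linearized Problem and the Inner Expansion

**Lemma 5.1** *Let $\mu\in\mathbb G$ and $\kappa\in\{k,k+1\}$. If $g\in\mathcal S^\mu_\kappa$ is even in $y$, then $\mathcal DZ=g$ has an even solution $Z\in\mathcal S_\kappa^{\mu+1}$.*

*Proof* We work in label variables. Write $g=g^\flat+g^\sharp$, where $g^\flat$ is supported in a bounded range of $\eta$ and $g^\sharp$ is supported in the region (4.3).

Set $Z^\flat=-\int_0^sg^\flat\,ds'$. Along the path of integration, $s'\le X/u_T$. If $\tau$ is small, this forces $|\eta|$ to be large, and the integrand vanishes. Otherwise $|Y|\le CX^{b/a}$ and $s\le CX^{1/a}$, so $\rho_*\asymp X^{1/a}$ on the whole path. Hence $Z^\flat\in\mathcal S^{\mu+1}_\kappa$.

Extend $g^\sharp$ from $X\ge s|Y|^{-m}$ to $X\ge0$ by a reflection of high order. With $e=\mu+1+\kappa b$, the extension satisfies

$$
|\partial_X^i\partial_Y^jg^\sharp|\le C\rho_*^{\,e-1-ia}|Y|^{-\kappa-j}.
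$$

By the choice of $k$, $e\notin a\mathbb Z$. Let $i_0\ge0$ be the least integer with $e-i_0a<0$. Let $Pg^\sharp$ be the Taylor polynomial of $g^\sharp$ at $X=0$ of degree less than $i_0$. Define

$$
Z^\sharp=\int_s^\infty(g^\sharp-Pg^\sharp)\,ds'-\int_0^sPg^\sharp\,ds' .
$$

Then $-\partial_sZ^\sharp=g^\sharp$. We claim that

$$
|\partial_X^i\partial_Y^jZ^\sharp|\le C\rho_*^{\,e-ia}|Y|^{-\kappa-j}. \tag{5.1}
$$

Omit the common factor $|Y|^{-\kappa-j}$, and let $\rho_*=\rho_*(s,X)$.

- For $s'\ge\rho_*$, the $i$-th derivative of $g^\sharp-Pg^\sharp$ is bounded by $CX^{i_0-i}s'^{\,e-1-i_0a}$ if $i\le i_0$, and by $Cs'^{\,e-1-ia}$ otherwise. Both are integrable at infinity.
- For $s\le s'\le\rho_*$, the $i$-th derivative of $g^\sharp$ is bounded by $C\rho_*^{\,e-1-ia}$.
- For $s'\le\rho_*$, the terms of $\partial_X^iPg^\sharp$ are bounded by $CX^{l-i}s'^{\,e-1-la}$ with $i\le l<i_0$. These are integrable at zero.

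Each integral is at most $C\rho_*^{\,e-ia}$, which proves (5.1).

Finally take $Z=Z^\flat+\theta(\tau)Z^\sharp$. The factor $\theta(\tau)$ depends only on the labels and equals $1$ on the support of $g^\sharp$ in the fluid. On its own support in the fluid, $|Y|\asymp\rho^b\langle\eta\rangle$, so (5.1) is the required estimate. □

**Lemma 5.2** *Let $\mu=a-2+i\gamma+l\alpha$, with $i\in\mathbb N_0$ and $l\in\{0,1\}$. Let $\kappa\in\{k,k+1\}$, and let $g\in\mathcal S^\mu_\kappa$ be even. There is an odd $\psi_1$ such that $u_1=\partial_y\psi_1$ satisfies*

$$
\mathcal Du_1+\{u_0,\psi_1\}=g,\qquad u_1\in\mathcal S_\kappa^{\mu+1},\qquad\partial_su_1\in\mathcal S_\kappa^\mu,
$$

*and $\int_0^\infty u_1\,dy$ is flat.*

*Proof* Apply Lemma 5.1 twice to solve $\mathcal D^2Z=g$. Put $\delta=\int_0^yZ\,dy'$ and $\psi_1=\mathcal D\delta$. Differentiation in $y$ gives

$$
u_1=\mathcal DZ-\{u_0,\delta\}.
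$$

By the Jacobi identity, $\mathcal D$ is a derivation of the bracket. Since $\mathcal Du_0=0$, we get $\mathcal Du_1=g-\{u_0,\psi_1\}$. The bound on $u_1$ follows from (4.4), because $1<\kappa<m+1$. The bound on $\partial_su_1$ then follows from the equation.

Letting $y\to\infty$ in $\psi_1=\mathcal D\delta$ gives $\int_0^\infty u_1\,dy=\partial_t\int_0^\infty Z\,dy$. It remains to make the last integral flat. We may add to $Z$ any function

$$
Z_h=|Y|^{(\mu+2)/b}\varphi(\tau),\qquad\varphi\in C_c^\infty(0,\tau_0),
$$

since $\mathcal DZ_h=0$ and $Z_h$ is supported in a bounded range of $\eta$. On its support, $X=x+s|Y|^{-m}$ and $\xi_x=1$. Therefore, at $(s,x)=(1,0)$,

$$
\partial_x^j\int_0^\infty Z_h\,dy=b\int\tau^{e_j}\varphi^{(j)}(\tau)\,d\tau,\qquad e_j=(j-1+l)a+(2i-l-1)b-i-1 .
$$

For $j\ge1$, the coefficients of $a$ and $b$ cannot both vanish, so $e_j\notin\mathbb Z$. As in Lemma 4.1, these functionals are linearly independent. A suitable $\varphi$ thus cancels the required derivatives. □

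**The flow induced by a flux.** Let $Q(s,x)$ be a flat symbol whose degree lies in $(-a,a)$. Extend it evenly in $x$, and let $h(s,x,y)$, $y\ge0$, be its Poisson integral. By Lemma 3.2, $B=h_y|_{y=0}$ is a symbol of degree $\deg Q-a$. It is the horizontal velocity induced on the axis by the displaced fluid. Accordingly, we want to make the following expression small:

$$
\mathcal R=\partial_tu+\{u,\psi\}-u_{yy}+\{u,yB\}+uB_x . \tag{5.2}
$$

Let $K$ be the integer with $K\gamma\le2\alpha<(K+1)\gamma$. Put $\psi_{00}=\psi_0$. We construct $\psi_{il}$ for $0\le i\le K$, first for $l=0$ and then for $l=1$, by applying Lemma 5.2 with $\kappa=k+1-l$ and

$$
g_{il}=\partial_y^2u_{i-1,l}-{\sum}'\{u_{i'l'},\psi_{i''l''}\}-l\sum_{i'+i''=i}\big(\{u_{i'0},yB_{i''0}\}+u_{i'0}\,\partial_xB_{i''0}\big).
$$

Here $u_{-1,l}=0$, and $\sum'$ runs over pairs of nonzero indices with sum $(i,l)$. The functions $h_{il}$ and $B_{il}$ are associated with $Q_{il}=\int_0^\infty u_{il}\,dy$ as above.

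The induction closes. Indeed, $Q_{il}$ is flat and has degree $a+b-1+i\gamma+l\alpha\in(-0.11,0.21)$. The stream functions belong to classes with $\kappa=0$, so $g_{il}\in\mathcal S^{a-2+i\gamma+l\alpha}_{k+1-l}$. We obtain, for $(i,l)\ne(0,0)$,

$$
u_{il}\in\mathcal S_{k+1-l}^{a-1+i\gamma+l\alpha},\qquad\partial_su_{il}\in\mathcal S_{k+1-l}^{a-2+i\gamma+l\alpha}. \tag{5.3}
$$

Denote the sums over $(i,l)$ by $\psi^{in},u^{in},Q,h,B$. The terms left in (5.2) contain at least $K+1$ powers of $\rho^\gamma$ or two powers of $\rho^\alpha$. Hence

$$
\mathcal R\text{ is a finite sum of elements of classes }\mathcal S_k^\mu\text{ with }\mu\ge a-2+2\alpha. \tag{5.4}
$$

## 6 The Outer Flow. An Approximate Solution

Let $d=s^a+x+|y|$. We work in $\{d\le r_0\}$, with $r_0$ small and fixed. Lemma 3.2, applied to $Q_{il}$ and $\partial_sQ_{il}$ at the scale $s^a$, gives for $y\ge0$

$$
|\nabla^jh|\le Cd^{\,\omega/a-1-j},\qquad|\nabla^j\partial_sh|\le Cs^{\omega-1}d^{-1-j}. \tag{6.1}
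$$

Since $h_x=0$ on $x=0$, we can write $\nabla^\perp h=\nabla\Phi$ with $\Phi=0$ on $x=0$. Extend $\Phi$ evenly in $y$.

The Bernoulli pressure of this flow on the outlet is $-\frac12\Phi_x^2$, which is still too large. To remove it, let $\Phi'$ be the Poisson integral in $\{x>0\}$ of

$$
\Phi'(s,0,y)=-\frac{\theta(y)}2\int_s^1\Phi_x^2(s',0,y)\,ds' .
$$

This function is even. It is smooth across $y=0$, because the odd $y$-derivatives of $\Phi_x=h_y$ at the origin equal $\pm\partial_x^{2j}Q(s,0)=0$, $j\ge1$. By (6.1) and Lemma 3.2,

$$
|\nabla^j\Phi'|\le Cd^{-\gamma/a-j},\qquad|\nabla^j\partial_s\Phi'|\le Cs^{a-\gamma-1}d^{-1-j}. \tag{6.2}
$$

Let $\psi'$ be the odd stream function of $\nabla\Phi'$. For $y>0$, the pair

$$
v^o=(u^o,w^o)=\nabla(\Phi+\Phi'),\qquad p^o=-\partial_t(\Phi+\Phi')-\tfrac12|v^o|^2
$$

solves the unforced Navier–Stokes equations exactly.

We now join the two flows. For $y>0$, let $I=-\int_y^\infty u^{in}\,dy'$ and $I_\infty=-\int_y^\infty y'^{-m}\,dy'$. Define

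$$
\tilde\psi=I_\infty+\theta(y/\rho^a)(I-I_\infty)-\theta(\eta)(h-Q-yB),\qquad\psi^c=h+\psi'+\tilde\psi .
$$

For $0<\eta\le1$ we have $\psi^c=\psi^{in}+yB+\psi'$, so the odd extension of $\psi^c$ is smooth. Put $v^c=(u^c,w^c)=\nabla^\perp\psi^c$ and $\tilde v=(\tilde u,\tilde w)=\nabla^\perp\tilde\psi$. For $y>0$,

$$
\mathcal E:=\mathcal N(v^c)+\nabla p^o=\partial_t\tilde v+v^c\cdot\nabla\tilde v+\tilde v\cdot\nabla v^o-\Delta\tilde v. \tag{6.3}
$$

Define

$$
p^c=p^o+\tilde p,\qquad\tilde p=\int_y^\infty\theta(y'/\rho^a)\,\mathcal E_2\,dy' .
$$

Near the axis, $\partial_yp^c=-\mathcal N_2(v^c)$, which is smooth and odd. Thus the even extension of $p^c$ is smooth.

**Proposition 6.1** *In $\{d\le r_0\}$,*

$$
\|\mathcal N(v^c)+\nabla p^c\|_2\le Cs^{-1+\varepsilon}. \tag{6.4}
$$

*The normal defect $\pi^c=(p^c-u_x^c)|_{x=0}$ satisfies*

$$
|\partial_y^j\pi^c|\le Cs^{-1-\gamma-jb}\langle\eta\rangle^{1-k-j}. \tag{6.5}
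$$

*For $|y|\le s^a$, the same bound holds for $s\partial_s\pi^c$.*

*Proof* By symmetry we take $y>0$.

*Step 1: the region $y\le2\rho^a$.* Consider a block $\lambda\le\rho\le2\lambda$ with $\lambda\ge s$. Set $\sigma=\lambda^\alpha$ and $\vartheta=(\lambda/s)^{1-\omega}$. Measure $t,x,y,u,w,p$ in the units

$$
\lambda,\quad\lambda^a,\quad\lambda^b,\quad\lambda^{a-1},\quad\lambda^{b-1},\quad\lambda^{2a-2},
$$

and the two momentum equations in the units $\lambda^{a-2}$ and $\lambda^{b-2}$. Then $\Delta$ becomes $\lambda^\gamma(\partial_y^2+\sigma^2\partial_x^2)$, and $\nabla p$ becomes $(p_x,\sigma^{-2}p_y)$.

Write $O_j$ for a function bounded by $C\langle\eta\rangle^{-j}$, together with its derivatives along $\partial_x$ and $\langle\eta\rangle\partial_y$. In this region $\sigma\langle\eta\rangle\le C$. Therefore (4.3), (4.4), (5.3) and (6.1) yield

$$
\tilde u,\ \tilde w=O_k,\qquad\tilde u_x=O_{k+1},\qquad\tilde u_t=\vartheta O_{k+1},\qquad\tilde w_t=\vartheta O_k. \tag{6.6}
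$$

The term $\theta(\eta)(h-Q-yB)$ has size $\sigma^2$, and its time derivative has size $\vartheta\sigma^2$. Taylor's formula, (6.1), (6.2) and the evenness of $\Phi'$ give

$$
u^o=B+\sigma^2O_{-1},\qquad w^o=-Q_x-yB_x+\sigma^2O_{-2},\qquad B=\sigma O_0. \tag{6.7}
$$

Inserting these bounds in (6.3) gives $\mathcal E_2=\vartheta O_k$. Consequently

$$
\tilde p=\vartheta\sigma^2O_{k-1}. \tag{6.8}
$$

For $y\le\rho^a$, (6.7) shows that $\mathcal E_1=\mathcal R+\vartheta\sigma^2O_{k-1}$, and $\mathcal R=\sigma^2O_k$ by (5.4). For $\rho^a\le y\le2\rho^a$ we have $\eta\asymp\sigma^{-1}$, and each term of $\mathcal E_1$ is bounded by $C\vartheta\sigma^{k+1}$.

The second component of the residual is $(1-\theta(y/\rho^a))\mathcal E_2$. It is supported where $\eta\asymp\sigma^{-1}$, and in the unit $\lambda^{a-2}$ it is also bounded by $C\vartheta\sigma^{k+1}$.

In physical units we have thus proved

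$$
|\mathcal N(v^c)+\nabla p^c|\le C\lambda^{a-2}\vartheta\sigma^2\langle\eta\rangle^{1-k}.
$$

Since $k<3/2$, the $L^2$ norm on the block is at most

$$
C\lambda^{a-2+(a+b)/2}\,\vartheta\,\sigma^{k+1/2}=C\vartheta\lambda^{-1-\gamma+(k-1)\alpha}\le Cs^{\omega-1}\lambda^{\varepsilon-\omega}.
$$

The sum over dyadic $\lambda\ge s$ is at most $Cs^{-1+\varepsilon}$.

*Step 2: the region $y\ge2\rho^a$.* Here $\tilde v=(y^{-m},0)$, $\tilde p=0$ and $d\asymp y$. By (6.1)–(6.3),

$$
|\mathcal E|\le Cd^{-m-1+(b-1)/a}+Cd^{-m-2}.
$$

Its $L^2$ norm is at most $Cs^{-1+b-am}+Cs^{-a(m+1)}$. Since $b-am>0.01$ and $a(m+1)<0.9$, (6.4) follows.

*Step 3: the outlet.* On $x=0$ we may take $\lambda=s$ and $\vartheta=1$. The contributions of $\tilde p$ and $\tilde u_x$ satisfy (6.5), by (6.6) and (6.8). By the definition of $\Phi'$,

$$
p^o-u^o_x=-\Phi_x\Phi'_x-\tfrac12|\nabla\Phi'|^2-\Phi'_{xx}\qquad\text{on }x=0 .
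$$

This is bounded by $Cd^{(\alpha-1-\gamma)/a}\le Cs^{-1-\gamma}\langle\eta\rangle^{-1}$, and each $y$-derivative costs a factor $d^{-1}$.

For $x,|y|\le s^a$, all the bounds used are stable under $s\partial_s$. For $\psi_{il}$, $h_{il}$ and $\rho$ this follows from their scaling laws. For $\Phi'$ it follows by differentiating its boundary values. This proves the last assertion. □

## 7 Correction of the Normal Traction

The defect (6.5) has size $s^{-1-\gamma}$, which is not integrable in time. We reduce it by a perturbation so close to the outlet that it sees the jet as a steady shear flow.

Let $\langle y\rangle_s=(s^{2b}+y^2)^{1/2}$ and

$$
\|\pi\|_*^2=\int_{|y|\le r_0/2}\big(\langle y\rangle_s^{-1}\pi^2+\langle y\rangle_s\,\pi_y^2\big)\,dy .
$$

If $\pi$ is supported in this interval, its extension $E\pi=\pi(y)\,\theta(x/\langle y\rangle_s)$ satisfies

$$
\|\nabla E\pi\|_2\le C\|\pi\|_*. \tag{7.1}
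$$

**Lemma 7.1** *Let $\sigma=s^\alpha$. For small $s$ there are functions $\zeta$ and $q$, supported in $x+|y|\le C\sigma^{-1/4}s^b$, such that*

$$
|\nabla^j\zeta|+s\sigma^{1/2}|\nabla^j\partial_s\zeta|\le Cs^{3b-1-a-jb}\sigma^{-1/10} \tag{7.2}
$$

*and, with $z=\nabla^\perp\zeta$,*

$$
\|\mathcal N(v^c+z)+\nabla(p^c+q)\|_2+\big\|\pi^c+(q-\partial_xz_1)|_{x=0}\big\|_*\le Cs^{-1+\varepsilon}. \tag{7.3}
$$

*Proof* *Step 1: a frozen problem.* Fix a small $\lambda$, and put

$$
\sigma=\lambda^\alpha,\qquad L=\sigma^{-1/4},\qquad L_1=\sigma^{-1/40}.
$$

Measure both $x$ and $y$ in the unit $\lambda^b$, and $v^c$ in the unit $\lambda^{a-1}$. Measure $z$ in the unit $\sigma^2\lambda^{a-1}$, and $q,\pi^c$ in the unit $\lambda^{-1-\gamma}$. Both norms in (7.3) then have the unit $\lambda^{-1-\gamma}$.

Let $U(y)$ be the value of $\sum_iu_{i0}$ at $s=\lambda$, $x=0$. By (4.4) and (5.3), $U\asymp\langle y\rangle^{-m}$ and $|U^{(j)}|\le CU$. Set

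$$
g_0(y)=\int_0^y\frac{\theta(y'/L_1)\,\pi^c(\lambda,y')}{U(y')^2}\,dy' .
$$

By (6.5), $g_0$ and its derivatives are bounded by $CL_1^4$.

Let $g$ be a bounded solution of Rayleigh's equation

$$
\nabla\cdot(U^2\nabla g)=0\quad\text{in }x>0,\qquad g(0,y)=g_0(y).
$$

It is obtained by solving on expanding half-discs with boundary values $g_0(y)$. The maximum principle and local Schauder estimates bound $g$ and its derivatives by $CL_1^4$, uniformly in $\lambda$.

Put

$$
\hat g=\theta(x/L)\theta(y/L)\,g,\qquad\zeta_\lambda=U\hat g,\qquad q_\lambda=-U^2\hat g_y,\qquad z_\lambda=\nabla^\perp\zeta_\lambda .
$$

A direct computation gives

$$
U\partial_xz_\lambda+z_{\lambda,2}\,U'e_1+\nabla q_\lambda=-\nabla\cdot(U^2\nabla\hat g)\,e_2. \tag{7.4}
$$

The right side is bounded by $CL_1^4U^2/L$ and is supported in $x\le2L$. Its $L^2$ norm is therefore at most $CL_1^4L^{-1/2}=C\sigma^{1/40}$. On $x=0$,

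$$
q_\lambda=-\theta(y/L_1)\,\pi^c(\lambda,y)-L^{-1}U^2g_0\,\theta'(y/L). \tag{7.5}
$$

*Step 2: gluing in time.* Take a partition of unity $\chi_j(s)=\chi(s^{-\alpha/2}-j)$ with $0\le\chi\in C_c^\infty(-1,1)$, and let $\lambda_j=j^{-2/\alpha}$. In physical units, define

$$
\zeta=\sum_j\chi_j\zeta_{\lambda_j},\qquad q=\sum_j\chi_jq_{\lambda_j}.
$$

On the support of $\chi_j$ we have $|s/\lambda_j-1|\le C\sigma^{1/2}$ and $|\chi_j'|\le Cs^{-1}\sigma^{-1/2}$. This gives (7.2).

Return to the units of Step 1. On the support of $\chi_jz_{\lambda_j}$, the field $v^c-Ue_1$ is $O(\sigma^{1/2}+\sigma L)$ in $C^1$. The time unit is now $\lambda\sigma$, so $\chi_j'=O(\sigma^{1/2})$. The viscosity is $\lambda^\gamma\sigma$, and the term quadratic in $z$ carries the factor $\sigma^2$.

Thus all new terms in the residual, other than (7.4), are $O(L_1^4\sigma^{1/2})$ on a set of area $CL^2$. Their $L^2$ norm is $O(\sigma^{3/20})$.

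By (6.5) and (7.5), the new normal defect has $\|\cdot\|_*$ norm at most

$$
C\big(L_1^{1-k}+\sigma^{1/2}+L_1^4L^{-2}+\sigma L_1^4L\big)\le C\sigma^{(k-1)/40}.
$$

The four terms come from the tail of $\pi^c$, the freezing of time, the last term of (7.5), and $\partial_xz_1$. Now (7.3) follows from (3.2) and (6.4). □

## 8 Nonexistence of Weak Solutions in the Plane

**Theorem 8.1** *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with $|\Gamma_D|>0$, and suppose that $\Gamma_N$ contains a line segment. Let $\beta=0$, $\nu>0$, $T>0$ and $\varepsilon=10^{-4}$. There are a force $f\in C(\overline\Omega\times[0,T))$ and a classical solution $(v,p)$ of (2.1) on $[0,T)$ such that, for $t$ near $T$,*

$$
\|f(t)\|_2\le C(T-t)^{-1+\varepsilon},\qquad\|v(t)\|_2^2\ge c\,(T-t)^{-1/4},\qquad c>0 .
$$

*The functions $f,v,p$ can be supported in any prescribed half-disc centred at an interior point of the segment. In particular, $f\in L^q(0,T;L^2)$ for some $q>1$, and (2.1) has no weak solution on $(0,T)$.*

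*Proof* Throughout, $s$ is small and $\sigma=s^\alpha$.

*Step 1: localization.* Fix $r_1\le r_0/20$, small compared with the prescribed half-disc. With $\Theta=\theta(x/r_1)\theta(y/r_1)$, set

$$
v^1=(u^1,w^1)=\nabla^\perp\big(\Theta(\psi^c+\zeta)\big),\qquad p^1=\Theta(p^c+q).
$$

On the support of $\nabla\Theta$ we have $d\asymp1$ and $\zeta=q=0$. There, by Sect. 6, $\psi^c$ and its space derivatives are bounded. The functions $\partial_s\psi^c$ and $p^c$, and their space derivatives, are $O(s^{\omega-1})$. For $\psi'$ and $\Phi$, these bounds follow by integrating their gradients along circles from the axes on which they vanish.

Hence, with $\pi^1=(p^1-u^1_x)|_{x=0}$,

$$
\|\mathcal N(v^1)+\nabla p^1\|_2+\|\pi^1\|_*\le Cs^{-1+\varepsilon}.
$$

Put $p=p^1-E\pi^1$. The first condition in (3.1) now holds. By (7.1), the residual still obeys the same bound.

*Step 2: the tangential traction.* In this step write $\eta=y/s^b$. Let $H=w^1_x|_{x=0}$. From (6.1), (6.2), (6.6) and (7.2),

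$$
|\partial_y^jH|+s\sigma^{1/2}|\partial_y^j\partial_sH|\le Cs^{-jb}H_*,\qquad H_*=s^{-1}\sigma\Big(\sigma^{-1/10}\mathbf 1_{|\eta|\le C\sigma^{-1/4}}+\langle\sigma\eta\rangle^{-1}\Big).
$$

The same estimates give, for $x\le s^a$,

$$
|v^1|+s^b|\nabla v^1|\le Cs^{a-1}\big(\langle\eta\rangle^{-1}+\sigma\big). \tag{8.1}
$$

Introduce the thickness $\ell=s^{1-a}\sigma^{-1/2}=s^{b+\gamma}\sigma^{1/2}$, and define

$$
v^2=\nabla^\perp\big(\tfrac12x^2\theta(x/\ell)H\big),\qquad v=v^1+v^2 .
$$

On $x=0$ we have $\partial_xv^2=(0,-H)$. Thus $(v,p)$ satisfies both conditions in (3.1).

Since $\ell\le s^b$, $\ell^2\le s\sigma^{1/2}$ and $\ell^2H_*\le C$, we have

$$
|v^2|\le C\ell H_*,\qquad|\nabla v^2|\le CH_*,\qquad|\partial_tv^2|+|\Delta v^2|+|v^2\cdot\nabla v^2|\le CH_*/\ell .
$$

Together with (8.1), this gives

$$
|\mathcal N(v)-\mathcal N(v^1)|\le Cs^{a-1}H_*\big(\langle\eta\rangle^{-1}+\sigma^{1/2}\big)\mathbf 1_{x\le2\ell}.
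$$

Integration yields

$$
\|\mathcal N(v)-\mathcal N(v^1)\|_2^2\le C\ell\,s^{b+2a-4}\sigma^{2-1/5}=Cs^{-2-\gamma}\sigma^{3/10}.
$$

Therefore $f:=\mathcal N(v)+\nabla p$ satisfies $\|f\|_2\le Cs^{-1+\varepsilon}$.

*Step 3: conclusion.* Fix $N$ so large that $v\in C^2$ and $p\in C^1$ for $0<s\le s_0<T$. Multiply $(v,p)$ by a smooth function of time that vanishes for $s\ge s_0$ and equals $1$ for $s\le s_0/2$. The linear conditions (3.1) are preserved. The force changes only on a compact time interval, where it remains bounded. After extension by zero in space, the conditions on the rest of the boundary also hold.

On $\{x\le s^a,\ |y|\le s^b\}$ we have $u=(1+o(1))u_0\asymp s^{a-1}$. Hence $\|v\|_2^2\ge cs^{3a+b-2}\ge cs^{-1/4}$.

By Lemma 3.1, a weak solution on $(0,T)$ would coincide with $v$ on every $(0,T')$ with $T'<T$. It could not belong to $L^\infty(0,T;L^2)$. □

**Remark 8.2** Zero Dirichlet data are not essential. Any classical flow that vanishes in the half-disc, for example one carrying a prescribed inflow, can be added to $v$ together with its pressure and force.

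## 9 Sharpness of the Coefficient 1/2 in Three Dimensions

From the preceding sections we keep only the cut-off $\theta$. We use cylindrical coordinates $(r,\vartheta,z)$.

Let $z_j=4^{-j}$. Let $(\epsilon_j)$ be a sequence in $\{1/i:i\ge i_0\}$ that takes each of these values infinitely often. If $i_0$ is large, there is a smooth function $R$ on $(0,1]$ with

$$
0<R\le z/8,\qquad|R'|\le1/8,\qquad R=\epsilon_jz_j\quad\text{on }[z_j,2z_j].
$$

Consider the tapered diffuser

$$
\Omega_*=\{0<z<1,\ R(z)<r<z,\ |\vartheta|<\pi/4\}.
$$

The two curved faces form $\Gamma_N$, and the three flat faces form $\Gamma_D$.

This domain is Lipschitz. Away from the origin its faces meet transversally. Near the origin, the vector $(\frac12,0,1)$ makes a uniformly acute angle with the inner normals of all four faces, so the boundary is a Lipschitz graph in that direction.

**Lemma 9.1** *Let $\beta<1/2$, $\nu>0$ and $\delta>0$. For infinitely many $j$ there is a smooth solution of (2.1) in $\Omega_*$, on a closed time interval of length at most $\delta$, with the following properties. It is supported in $z_j<z<2z_j$ and vanishes near the initial time. Its final $L^2$ norm is $1$, and $\|f\|_{L^1L^2}\le\delta$.*

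*Proof* We first work in the rescaled cell $\{1<z<2,\ \epsilon<r<z,\ |\vartheta|<\pi/4\}$, with a viscosity $\hat\nu$ to be chosen last.

*Step 1: an accelerating source.* Let $A>1$, $\Lambda=\log(1/\epsilon)$ and $t_*=\epsilon^2\Lambda/(\frac12-\beta)$. Take $\phi\in C_c^\infty(1,2)$ with $0\le\phi\le1$ and $\phi=1$ on an interval. For $0\le t\le t_1=(1-1/A)t_*$, set

$$
q=\frac{\phi(z)}{1-\phi(z)t/t_*},\qquad W=\frac qr\,e_r,\qquad P=q_t\log\frac1r-\frac{q^2}{2r^2}.
$$

Then $\nabla\cdot W=0$ and $W_t+W\cdot\nabla W+\nabla P=P_ze_z$. Since $q_t=q^2/t_*$, we have

$$
P=-\beta q^2/\epsilon^2\quad\text{on }r=\epsilon. \tag{9.1}
$$

On this face the fluid enters, and both $W$ and $\partial_nW$ are normal. So (9.1) is the boundary condition without its viscous term.

On the cone $r=z$ the fluid leaves. Subtract $\theta(4(z-r))P|_{r=z}$ from $P$. Add to $W$ the meridional field with Stokes stream function $(z-r)^2\theta(4(z-r))h(z,t)$. This field vanishes on the cone, and its normal derivative there is tangential and proportional to $h$. Choose $h$, linear in $q$ and $q_z$, so that the tangential part of $\partial_nW$ vanishes. Both changes are supported in $r\ge1/2$.

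With $C_A$ independent of $\epsilon$, the corrected pair satisfies

$$
\|W_t+W\cdot\nabla W+\nabla P\|_2\le C_A(t_*^{-1}+\epsilon^{-1}).
$$

Its residual therefore has $L^1L^2$ norm at most $C_A$, after enlarging this constant. On the other hand, for small $\epsilon$,

$$
\|W(0)\|_2\le C\sqrt\Lambda,\qquad\|W(t_1)\|_2\ge cA\sqrt\Lambda,
$$

with $c,C$ independent of $A$. Fix $\epsilon=1/i$ so small that also $C_A\le\sqrt\Lambda$.

*Step 2: the walls.* Points have zero capacity in the plane. Hence there is a smooth $\Xi(r,\vartheta)\in[0,1]$ that equals $1$ near the two points $(\epsilon,\pm\pi/4)$, is supported arbitrarily close to them, and has arbitrarily small $H^1$ norm. Set

$$
\chi(\vartheta)=1-\Xi(\epsilon,\vartheta),\qquad v=\chi W,\qquad p=P+\beta q^2\epsilon^{-2}\big(1-(1-\Xi)^2\big).
$$

The field $v$ is solenoidal and vanishes near the walls. The tangential conditions are preserved. Moreover, $p=-\beta|v|^2$ on $r=\epsilon$ and $p=0$ on the cone.

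Since $W$ has no azimuthal component, $v\cdot\nabla v=\chi^2W\cdot\nabla W$. The change in the inviscid residual is therefore arbitrarily small in $L^1L^2$. Fix $\Xi$ so that this change is at most $1$, and so that $\|v(t_1)\|_2\ge\frac12\|W(t_1)\|_2$.

*Step 3: the initial condition and viscosity.* Multiply $(v,p)$ by a smooth nondecreasing function of time that vanishes near $0$ and equals $1$ for $t\ge t_0$. The tangential conditions still hold exactly, for every $\hat\nu\le1$.

The remaining normal defect is smooth, because $v\cdot n$ has a fixed sign on each open face. It is $O(1)$ in $C^1$ for $t\le t_0$, and $O(\hat\nu)$ for $t\ge t_0$. We remove it by adding a smooth extension to $p$.

These changes and the term $\hat\nu\Delta v$ increase $\|f\|_{L^1L^2}$ by at most $\|W(0)\|_2+O(t_0+\hat\nu)$. Fix $t_0$ small. For all sufficiently small $\hat\nu$, we have a solution of (2.1) in the cell with

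$$
\|f\|_{L^1L^2}\le CA^{-1}\|v(t_1)\|_2 .
$$

Choose $A$ so that $CA^{-1}\le\delta$.

*Step 4: scaling.* Take $j$ with $\epsilon_j=\epsilon$. Multiply lengths by $z_j$ and velocities by $z_j^{-3/2}/\|v(t_1)\|_2$. The norms $\|v\|_2$ and $\|f\|_{L^1L^2}$ scale in the same way, and the final norm becomes $1$.

The physical viscosity $\nu$ corresponds to $\hat\nu=\nu z_j^{1/2}\|v(t_1)\|_2$, and the duration is $t_1z_j^{5/2}\|v(t_1)\|_2$. Both tend to zero as $j\to\infty$, since the velocity in the cell does not depend on $\hat\nu$. □

**Theorem 9.2** *Let $\beta<1/2$, $\nu>0$, $T>0$ and $\delta>0$. Problem (2.1) in $\Omega_*$ has a solution that is smooth for $t<T$, with a force that is smooth for $t<T$, such that*

$$
\|f\|_{L^1(0,T;L^2)}\le\delta,\qquad\lim_{t\to T}\|v(t)\|_2=\infty .
$$

*Consequently, the energy of smooth solutions remains bounded for all forces in $L^1(0,T;L^2)$, in all bounded three-dimensional Lipschitz domains, if and only if $\beta\ge1/2$.*

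*Proof* Apply Lemma 9.1 with $2^{-i}\min\{\delta,T\}$, $i\ge1$, using distinct indices $j$. Translate the solutions in time so that all of them end at $T$, and add them.

Their supports are disjoint, and only finitely many are nonzero on each $[0,T']$ with $T'<T$. The sum is therefore a smooth solution, and its force has norm at most $\delta$. The squared norms of the velocities add up, and each tends to $1$. The last assertion follows from (2.2). □

**Remark 9.3** The value $1/2$ also appears in the steady system of [14], through Hamel's classical spiral flows. For $\beta<1/2$, take the annulus $1<r<e^{1/(1-2\beta)}$, with Dirichlet value $-2\nu e_r$ on the inner circle. The Stokes reference velocity is $v_{\rm ref}=-2\nu e_r/r$. For every $A\in\mathbb R$, the field

$$
v=v_{\rm ref}+A\,\frac{\log r}{r}\,e_\vartheta
$$

solves the unforced steady equations. With a suitable pressure constant, it satisfies $\nu\partial_nv-pn+\beta[v\cdot n]^-(v-v_{\rm ref})=0$ on the outer circle. Thus there is no a priori bound for the steady problem in this annulus.

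## 10 Conclusions

The lack of a global energy estimate for the CDN condition reflects an actual failure of the equations. In the plane, a single flat piece of outlet is enough for a force in $L^1(0,T;L^2)$ to destroy weak solvability. Under the DDN or regularized DDN condition, the same force leaves the energy bounded. In three dimensions, no coefficient below $1/2$ gives this protection in all Lipschitz domains.

The results have definite limits. Theorem 8.1 does not provide a force in $L^2(0,T;L^2)$ and does not address unforced flows. Theorem 9.2 uses a specially shaped domain, and it concerns smooth solutions, since uniqueness of weak solutions is not available in three dimensions. We do not know whether a coefficient $\beta\in(0,1/2)$ prevents blow-up at a flat planar outlet.

## References

1. Albritton, D., Brué, E., Colombo, M.: Non-uniqueness of Leray solutions of the forced Navier–Stokes equations. Ann. Math. **196**, 415–455 (2022)
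2. Beneš, M., Kučera, P.: Solutions to the Navier–Stokes equations with mixed boundary conditions in two-dimensional bounded domains. Math. Nachr. **289**, 194–212 (2016)
3. Bertoglio, C., Caiazzo, A., Bazilevs, Y., et al.: Benchmark problems for numerical treatment of backflow at open boundaries. Int. J. Numer. Meth. Biomed. Eng. **34**, e2918 (2018)
4. Braack, M., Mucha, P.B.: Directional do-nothing condition for the Navier–Stokes equations. J. Comput. Math. **32**, 507–521 (2014)
5. Bruneau, C.-H., Fabrie, P.: New efficient boundary conditions for incompressible Navier–Stokes equations: a well-posedness result. RAIRO Modél. Math. Anal. Numér. **30**, 815–840 (1996)
6. Córdoba, D., Martínez-Zoroa, L.: Blow-up for the incompressible 3D-Euler equations with uniform $C^{1,1/2-\epsilon}\cap L^2$ force. arXiv:2309.08495 (2023)
7. van Dommelen, L.L., Shen, S.F.: The spontaneous generation of the singularity in a separating laminar boundary layer. J. Comput. Phys. **38**, 125–140 (1980)
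8. Esmaily Moghadam, M., Bazilevs, Y., Hsia, T.-Y., Vignon-Clementel, I.E., Marsden, A.L.: A comparison of outlet boundary treatments for prevention of backflow divergence with relevance to blood flow simulations. Comput. Mech. **48**, 277–291 (2011)
9. Falocchi, A., Silvestre, A.L., Sperone, G.: On the evolutionary Navier–Stokes equations in distorted pipes under dynamic and energy-stable outflow boundary conditions. arXiv:2608.08841 (2026)
10. Gazzola, F.: Finite-time blow-up for the forced 2D Navier–Stokes equations. arXiv:2608.18802 (2026)
11. Heywood, J.G., Rannacher, R., Turek, S.: Artificial boundaries and flux and pressure conditions for the incompressible Navier–Stokes equations. Int. J. Numer. Meth. Fluids **22**, 325–352 (1996)
12. Hong, L., Hunter, J.K.: Singularity formation and instability in the unsteady inviscid and viscous Prandtl equations. Commun. Math. Sci. **1**, 293–316 (2003)
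13. Kračmar, S., Neustupa, J.: Modeling of the unsteady flow through a channel with an artificial outflow condition by the Navier–Stokes variational inequality. Math. Nachr. **291**, 1801–1814 (2018)
14. Nogueira, P., Silvestre, A.L., Tiago, J.: Steady Navier–Stokes equations with regularized directional do-nothing boundary condition: optimal boundary control for a velocity tracking problem. Appl. Math. Optim. **91**, 24 (2025)
15. Vexler, B., Wagner, J.: Optimal control of the Navier–Stokes equations via pressure boundary conditions. arXiv:2501.04548 (2025)
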